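\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,a4wide,natbib}

\newcommand{\ve}{\varepsilon}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\trunc}[1]{\lfloor #1 \rfloor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
\Large A SHORT PROOF OF THE LIMIT THEOREM\\ FOR THE BINARY CONTROL CHART
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The binary control chart of Rafaj\l owicz and Steland raises an alarm when a
moving buffer contains too many successes. Their main theorem gives the limit
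laws of the control statistic and of the stopping time, both in control and
under local alternatives, assuming that the centered data are martingale
differences. We prove it without quoting any central limit theorem. Binary data
of this kind are independent, so they can be read off a Brownian path at
successive exit times. The control statistic is then exactly one Brownian
increment plus a deterministic term, wherever the buffer lies relative to the
change-point. A zero-one argument settles the stopping time and shows that its
limit is a constant. Two conditions left tacit in the original statement are
made explicit and shown to be necessary.
\end{abstract}

\section{Introduction}

Counting how many recent observations exceed a target value is among the
cheapest ways to monitor a process, and it requires no knowledge of the error
distribution. Such counts are moving sums. For moving sums in change-point
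analysis see \citet{CHK}, and for their boundary crossing probabilities see
\citet{NZ}. \citet{RS} proposed a chart of this type for very small jumps. Their
Theorem~3.1 provides a functional limit for the count and a limit law for the
time of the first signal.

This note gives a simpler proof of that theorem. The original proof, which is
the only one known to us, checks a conditional Lindeberg condition and invokes
the functional central limit theorem for martingale arrays. It distinguishes
three positions of the buffer relative to the change-point, and passes to the
moving sum through a sequence of functionals on $D[0,1]$ and the
Skorohod--Dudley--Wichura representation theorem. Convergence of the stopping
time is then inferred from path continuity. That last inference needs a further
argument, since a first passage time is not a continuous functional of the path.

Here one telescoping identity, formula \eqref{Key} below, replaces the quoted
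limit theorem, the Lindeberg condition, the functionals, the representation
theorem and the case distinction. The tools are the strong Markov property, the
gambler's ruin formulas for Brownian motion and Kolmogorov's maximal inequality.
No continuity theorem for first passage times is needed, because the limit
process crosses its boundary as soon as the buffer has positive length.

The ingredients are classical. That a fixed conditional law makes signs
independent is the basis of exact sign inference, see \citet{CD}. Embedding a
random walk by exit times is due to \citet{Sko} and is a standard route to
Donsker's theorem \citep[Chapter~5]{MP}; we need only the two-point case, where
the embedding is explicit. The zero-one argument is the one behind the laws of
Kolmogorov and Blumenthal. For a buffer holding all past data, its conclusion is
the familiar fact that a test repeated at a fixed level eventually rejects
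\citep{Rob}. Our contribution is to observe that these facts give the whole
theorem.

Section~\ref{Model} recalls the model and the chart, and Section~\ref{Results}
states the theorem and discusses its conditions. Section~\ref{Design} draws a
consequence for chart design. The theorem is proved in Appendix~\ref{Proof},
and the supplementary result of Section~\ref{Design} in Appendix~\ref{ProofDelay}.

\section{Statistical model and the control chart}
\label{Model}

\subsection{Change-point model}

Fix $p_0,\vartheta\in(0,1)$ and $\Delta\ge0$, and put
$\eta_0=\sqrt{p_0(1-p_0)}$. For a maximum sample size $N$ let
$q=\trunc{N\vartheta}$ and
\[
  \mu_{Ni}=p_0+\frac{\Delta}{\sqrt N}\,\eins(i\ge q),\qquad 1\le i\le N,
\]
where $N$ is so large that $\mu_{Ni}<1$. The observations
$Z_{N1},\dots,Z_{NN}$ take values in $\{0,1\}$, are adapted to a filtration
$\{\calF_{Ni}\}$, and satisfy
\begin{equation}\label{MD}
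  \E(Z_{Ni}\mid\calF_{N,i-1})=\mu_{Ni},\qquad 1\le i\le N.
\end{equation}
This is the martingale difference hypothesis of \citet{RS}. Their condition on
the conditional variances follows from it, as $Z_{Ni}^2=Z_{Ni}$. The process is
in control if $\Delta=0$, and $\Delta>0$ is the local alternative.

\subsection{Modified $p$ chart}

At time $n$ the buffer holds the $M_n$ observations preceding $Z_{Nn}$. The
lengths are non-random integers with $0\le M_n\le(n-1)^+$ and may depend on $N$;
for longer buffers see Remark~\ref{Start}. Given a constant $k>0$, the count and
the time of the first signal are
\[
  J_n=\sum_{i=n-M_n}^{n-1}Z_{Ni},\qquad
  S_N=\min\bigl\{1\le n\le N: J_n>M_np_0+k\eta_0\sqrt{M_n}\bigr\}.
\]
Monitoring ends at $N$, so we put $S_N=N$ if there is no signal. Likewise, the
infimum of an empty subset of $[0,1]$ is taken to be $1$.

\section{Asymptotic results}
\label{Results}

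We study the centered and rescaled count
\[
  \calJ_N(t)=N^{-1/2}\bigl(J_{\trunc{Nt}}-M_{\trunc{Nt}}\,p_0\bigr),
  \qquad t\in[0,1].
\]
As in \citet{RS}, suppose that
\begin{equation}\label{Growth}
  M_{\trunc{Nt}}/N\to M(t),\qquad t\in[0,1],
\end{equation}
for a non-decreasing function $M$ which is continuous on $(0,1]$ and obeys their
natural condition.

\medskip\noindent
{\bf Assumption (N):} $0\le M(t)\le t$ for $t\in[0,1]$.
\medskip

Then $M$ is continuous on $[0,1]$, and we may define
\[
  a=\max\{t\in[0,1]:M(t)=0\}.
\]
Two further conditions are tacit in \citet{RS}. Their proof uses the first one.
The second is void if $M(t)>0$ for all $t>0$, that is, for buffers of order $N$.

\medskip\noindent
{\bf Assumption (U):} The convergence in \eqref{Growth} is uniform in $t$.

\medskip\noindent
{\bf Assumption (S):} $\PP(S_N\le Nt)\to0$ for every $t\in[0,a)$.
\medskip

Each of them is implied by the conclusion for which we use it
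(Remark~\ref{Nec}), so no generality is lost.

\begin{example}
If $M_n$ depends on $n$ alone, then \eqref{Growth} gives $M_n/n\to\xi=M(1)$.
Hence $\max_{n\le N}|M_n-\xi n|=o(N)$, so $M(t)=\xi t$ and (U) holds. If
$\xi>0$, then (S) is void. Condition (U) also holds whenever $M_n$ is
non-decreasing in $n$, since monotone functions on $[0,1]$ with a continuous
pointwise limit converge uniformly. Condition (S) also holds whenever the buffer
is empty for $n<Na$.
\end{example}

Let $B$ be a standard Brownian motion, and write $\Rightarrow$ for weak
convergence in the Skorohod space $D[0,1]$. The limit process is
\begin{equation}\label{Limit}
  \calJ(t)=\eta_0\,[B(t)-B(t-M(t))]+\Delta\min\{(t-\vartheta)^+,M(t)\}.
\end{equation}

\begin{theorem}\label{Main}
Assume \eqref{MD}, \eqref{Growth} and (N), and let $N\to\infty$.
\begin{itemize}
\item[(i)] Under (U), $\calJ_N\Rightarrow\calJ$.
\item[(ii)] Under (S),
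\[
  S_N/N\stackrel{d}{\to}\tau=\inf\bigl\{t\in[0,1]:
  \calJ(t)>k\eta_0\sqrt{M(t)}\bigr\}.
\]
\end{itemize}
Moreover, $\tau=a$ almost surely.
\end{theorem}

For $\Delta=0$ this is part (i) of Theorem~3.1 in \citet{RS}. The formula
$\Var(N^{-1/2}\sum_iZ_{Ni})\to\eta_0^2$ recorded there is immediate from the
independence shown in Step~1 of our proof. For $\Delta>0$ it is their part (ii):
the minimum in \eqref{Limit} equals $0$ for $t<\vartheta$, equals $t-\vartheta$
for $\vartheta\le t<\vartheta+M(t)$, and equals $M(t)$ otherwise. The identity
$\tau=a$ is not in their paper.

\begin{remark}[Necessity of (U) and (S)]\label{Nec}
Since $\tau=a$, the convergence in (ii) implies (S). If (U) fails, then along a
subsequence there are $t_N\to t$ with $M_{\trunc{Nt_N}}/N\to m\ne M(t)$. By
\eqref{Clock} and \eqref{Key} below, $\calJ_N(t_N)$ then has a normal limit with
variance $\eta_0^2m$. As $\calJ$ is continuous, the convergence in (i) would
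force the variance $\eta_0^2M(t)$. So the convergence in (i) implies (U).

Neither condition follows from pointwise convergence in \eqref{Growth}. To
violate (U), take $M_n=\trunc{n/2}$, except that $M_n=1$ at $n=\trunc{N/2}+1$.
To violate (S), take $M_n=\min\{m,(n-1)^+\}$ with a fixed integer
$m>k^2p_0/(1-p_0)$. Any run of $m$ ones then causes a signal, so $S_N/N\to0$ in
probability, whereas $a=1$. Thus the original assertions fail for such
strategies, and Theorem~\ref{Main} covers exactly the cases in which they hold.
\end{remark}

\begin{remark}[Start-up]\label{Start}
\citet{RS} define $\calJ_N$ and $S_N$ using only the times $n\ge M_n+1$, but
their examples include $M_n=n$. We read any length exceeding the available data
as $(n-1)^+$. By (N) this does not change $M(t)$, and it does not change
$\calJ_N$ where they define it. One could instead skip the times with
$M_n\ge n$. Under their modifier condition, $M(t)<t$ on $(0,1]$, the proof of
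(ii) is then the same, because each time $\trunc{Nt_j}$ used in Step~3 is
monitored for large $N$.
\end{remark}

\section{A practical issue of control chart design}
\label{Design}

The limit $\tau=a$ depends neither on $k$ nor on $\Delta$, so it cannot be used
to select a control limit. The usual remedy is to begin monitoring after a
positive fraction of the sample, as in \citet{Ste}. Our construction handles this
variant too, although Theorem~\ref{Main} does not rely on it.

\begin{proposition}\label{Delay}
Assume \eqref{MD}, \eqref{Growth}, (N) and (U). Let $n_N/N\to b\in(a,1)$, and
define $S_N^b$ and $\tau^b$ like $S_N$ and $\tau$, with the restrictions
$n\ge n_N$ and $t\ge b$. Then $S_N^b/N\stackrel{d}{\to}\tau^b$.
\end{proposition}

With $M(t)=\min(t,b)$ this covers a buffer of constant length $\trunc{Nb}$ which
is first inspected when full. That is the first strategy in Example~3.2 of
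\citet{RS}, where it is described by the discontinuous function
$b\,\eins_{[b,1]}$.

\appendix

\section{Proof of the main result}
\label{Proof}

We use the gambler's ruin formulas, which follow by optional stopping of $B(t)$
and $B(t)^2-t$.

\begin{theorem}[{\citealp[Section~2.4]{MP}}]\label{Ruin}
Let $u,v>0$, and let $\sigma$ be the first exit time of $B$ from $(-u,v)$. Then
$\PP(B(\sigma)=v)=u/(u+v)$ and $\E\sigma=uv$.
\end{theorem}

We also have $\E\sigma^2\le C(u+v)^4$ with an absolute constant $C$. Indeed, by
scaling we may take $u+v=1$. Then $\sigma>j$ requires
$|B(i)-B(i-1)|<1$ for $i=1,\dots,j$, so that
$\PP(\sigma>j)\le\PP(|B(1)|<1)^j$.

\begin{proof}[Proof of Theorem~\ref{Main}]
{\em Step 1: Reading the data off a Brownian path.}
Since $Z_{Ni}$ is binary, \eqref{MD} says that its conditional law given the past
is the non-random law Bernoulli$(\mu_{Ni})$. Hence $Z_{N1},\dots,Z_{NN}$ are
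independent. The assertions concern only distributions, so we may use any
independent variables with these laws.

Let $B$ be defined on $[0,\infty)$. For given $N$ put $T_{-1}=T_0=0$. For
$1\le i\le N$ let $T_i$ be the first time $t\ge T_{i-1}$ at which
\[
  \mu_{Ni}+\eta_0\sqrt N\,[B(t)-B(T_{i-1})]
\]
equals $0$ or $1$, and let $Z_{Ni}$ be the value reached. By the strong Markov
property the pairs $(Z_{Ni},T_i-T_{i-1})$ are independent. We apply
Theorem~\ref{Ruin} and the bound following it with
$u=\mu_{Ni}/(\eta_0\sqrt N)$ and $v=(1-\mu_{Ni})/(\eta_0\sqrt N)$. This gives
$\PP(Z_{Ni}=1)=\mu_{Ni}$, as required, and, uniformly in $i$,
\[
  \E(T_i-T_{i-1})=\frac{\mu_{Ni}(1-\mu_{Ni})}{\eta_0^2N}=\frac1N+O(N^{-3/2}),
  \qquad \Var(T_i-T_{i-1})=O(N^{-2}).
\]
Thus $\max_i|\E T_i-i/N|\to0$. By Kolmogorov's inequality,
$\PP(\max_i|T_i-\E T_i|>\ve)\le\Var(T_N)/\ve^2\to0$ for each $\ve>0$. Therefore
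\begin{equation}\label{Clock}
  \max_{i\le N}|T_i-i/N|\to0\qquad\text{in probability.}
\end{equation}

{\em Step 2: The process.}
Write $n=\trunc{Nt}$. The sum of
$Z_{Ni}-\mu_{Ni}=\eta_0\sqrt N\,[B(T_i)-B(T_{i-1})]$ over the buffer telescopes,
and the buffer contains $\min\{(n-q)^+,M_n\}$ indices $i\ge q$. Hence
\begin{equation}\label{Key}
  \calJ_N(t)=\eta_0\,[B(T_{n-1})-B(T_{n-1-M_n})]
  +\frac{\Delta}{N}\min\{(n-q)^+,M_n\}.
\end{equation}
By \eqref{Growth} and \eqref{Clock}, the two times in \eqref{Key} tend in
probability to $t$ and $t-M(t)$, and the last term tends to the last term of
\eqref{Limit}. Under (U) all three limits are uniform in $t$. Since $B$ is
uniformly continuous on $[0,2]$, we obtain $\calJ_N(t)\to\calJ(t)$ in
probability for each $t$, and under (U) also
$\sup_t|\calJ_N(t)-\calJ(t)|\to0$ in probability. This proves (i).

\medskip
{\em Step 3: The stopping time.}
Put
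\[
  X_N(t)=\calJ_N(t)-k\eta_0\sqrt{M_{\trunc{Nt}}/N},\qquad
  X(t)=\calJ(t)-k\eta_0\sqrt{M(t)},
\]
so that $X_N(t)>0$ implies $S_N\le Nt$. As $X=0$ on $[0,a]$, we have $\tau\ge a$.
If $a=1$, then $\tau=1$ and (ii) is just (S). So let $a<1$, choose
$t_j\downarrow a$ in $(a,1]$, and consider the events
\[
  A_j=\bigl\{B(t_j)-B(t_j-M(t_j))>k\sqrt{M(t_j)}\bigr\},\qquad
  A=\{A_j\text{ infinitely often}\}.
\]
Each $A_j$ has probability $\PP(B(1)>k)$, whence $\PP(A)\ge\PP(B(1)>k)>0$. Let
$\calG_\ve$ be generated by the increments of $B$ over intervals disjoint from
$(a-\ve,a+\ve)$. The intervals $[t_j-M(t_j),t_j]$ shrink to the point $a$, so $A$
is independent of every $\calG_\ve$. These $\sigma$-fields increase as
$\ve\downarrow0$, and by path continuity they generate $\sigma(B)$. Thus $A$ is
independent of itself, and $\PP(A)=1$. Since $\Delta\ge0$, we have $X(t_j)>0$ on
$A_j$. Consequently $\tau=a$ almost surely.

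Now fix $t>a$. For each $j$ with $t_j\le t$, Step~2 gives
\[
  \PP(A_j\cap\{S_N>Nt\})\le\PP\bigl(X_N(t_j)\le0<X(t_j)\bigr)\to0.
\]
As $\PP(A)=1$, finitely many of these $A_j$ cover the sample space up to an
arbitrarily small probability. Hence $\PP(S_N>Nt)\to0$. Together with (S) this
says that $S_N/N\to a=\tau$ in probability, which proves (ii).
\end{proof}

\section{Proof for the delayed start}
\label{ProofDelay}

\begin{proof}[Proof of Proposition~\ref{Delay}]
Keep the above construction and fix $t\in(b,1)$. By Step~2 and the continuity of
$X$,
\[
  R_N=\sup_{n_N/N\le s\le t}X_N(s)\;\to\;R=\max_{b\le s\le t}X(s)
  \qquad\text{in probability.}
\]
On $[b,t]$ we can write $X(s)/M(s)=\eta_0B(1)+H(s)$, where the continuous process
$H$ is a function of the bridge $B(u)-uB(1)$, $u\in[0,1]$. The bridge is
independent of $B(1)$, so
\[
  \PP(R=0)=\PP\Bigl(\eta_0B(1)=-\max_{b\le s\le t}H(s)\Bigr)=0.
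\]
Since $\{R>0\}\subset\{\tau^b\le t\}\subset\{R\ge0\}$, it follows that
\[
  \PP(S_N^b\le Nt)=\PP(R_N>0)\to\PP(R>0)=\PP(\tau^b\le t).
\]
For $t<b$ and for $t\ge1$ the convergence of the distribution functions is
trivial.
\end{proof}

\end{document}
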